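\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Pairwise Graphical Models from Curvature Alone:\\
Optimal Rates and a Sample Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a pairwise exponential family graphical model
with $p$ nodes, at most $m$ edges and an arbitrary pairwise sufficient
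statistic, from $n$ samples. Yuan, Li and Zhang obtained squared error
$O(\kappa m\ln p/(\beta n))$ under a curvature condition with constant
$\beta$ and a tail condition with constant $\sigma^2=\kappa\beta$. We show
that when $n\ge16m$ the curvature condition alone gives
$O(m\ln(ep^2/m)/(\beta n))$, and that this rate is minimax optimal. The
threshold has the right order: with $n\ge m/14$ samples, curvature alone
may give no error bound at all. Under both of the original conditions we
reduce the dependence on $\kappa$ from linear to logarithmic, also below
the threshold and also for node-wise estimation, and we show that the
logarithm cannot be removed. Our estimators search over supports. The
$\ell_1$-penalized likelihood estimator cannot match them, whatever its
penalty level.
\end{abstract}

\section{Introduction}

Undirected graphical models describe the conditional dependence among many
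random variables. In a pairwise model, the law of $X=(X_1,\dots,X_p)$ has
one factor for each node and one for each edge. \citet{YLZ} studied the
class
\begin{equation}\label{eq:model0}
\PP(X;\theta)\propto\exp\Big\{\sum_s f(X_s)+\sum_{s<t}\theta_{st}\phi(X_s,X_t)\Big\},
\end{equation}
in which $\phi$ is a general function, such as a Mercer kernel. Gaussian
and Ising models correspond to $\phi(x,y)=xy$.

Their main theorem concerns the $\ell_1$-penalized maximum likelihood
estimator (MLE) and rests on two conditions. The first is a
sub-exponential tail bound on each $\phi(X_s,X_t)$, with variance factor
$\sigma^2$. The second is a restricted lower bound $\beta$ on the Fisher
information in a ball of radius $r$ around the true parameter $\theta^*$.
Put $\kappa=\sigma^2/\beta$ and $m=\|\theta^*\|_0$. The theorem gives
\begin{equation}\label{eq:old}
\|\hat\theta-\theta^*\|^2=O\Big(\frac{\kappa\,m\ln p}{\beta n}\Big)
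\end{equation}
with high probability, once $n$ is large enough for the tail bound to
apply and for the right side to fall below $r^2$. A second theorem gives
the analogous bound for the parameters at one node.

\subsection{Motivation}

The ratio $\kappa$ is at least one, and it can be very large. In an Ising
model with a single edge of weight $J$, it has order $e^{2J}$. For a general
kernel it is rarely known. Its presence in~\eqref{eq:old} is also
surprising. In an exponential family the covariance of the sufficient
statistic is the Fisher information, so a larger variance ought to make
estimation easier. We therefore ask whether the tail condition is needed,
and what it costs when it is.

\subsection{Our Contribution}

The answer depends on whether there are more samples than edges. Let
$N=p(p-1)/2$. As in~\eqref{eq:old}, the upper bounds below apply once they
are smaller than $r^2$.
\begin{itemize}
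\item For $n\ge16m$, the curvature condition alone gives
\[
\|\hat\theta-\theta^*\|^2=O\Big(\frac{m\ln(eN/m)+\ln(1/\delta)}{\beta n}\Big)
\]
with probability $1-\delta$ (Theorem~\ref{thm:main}). The factor $\kappa$
disappears from both the error and the required sample size. The rate is
minimax optimal in $m$, $p$, $n$, $\beta$ and $\delta$
(Theorem~\ref{thm:minimax}).
\item Under both of the original conditions, and without requiring
$n\ge16m$, the squared error is $O(m\ln(\kappa p)/(\beta n))$. The same
holds for node-wise estimation, with $m$ a bound on the degree
(Theorem~\ref{thm:log}).
\item For $n\le m/14$ there are models that satisfy both conditions, with
$r$ as large as we like, on which every estimator has squared error
$\Omega(m\ln\kappa/(\beta n^2))$ for large $\kappa$
(Theorem~\ref{thm:threshold}). Thus order $m$ samples are necessary and
sufficient for dropping the tail condition.
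\item The penalized MLE can be inconsistent for every penalty level on
models where our estimator converges at a polynomial rate
(Proposition~\ref{prop:lasso}).
\end{itemize}
These gains are statistical. Our estimators take $m$ as an input and
search over supports, and we do not claim that they run in polynomial time.

\subsection{Related Work}

The bound~\eqref{eq:old} uses the restricted strong convexity method of
\citet{NRWY}, and \citet{YLZLL} extended it to additive models.
\citet{KSST} treat general sparse exponential families. They need
curvature only at $\theta^*$, but assume bounds on standardized moments or
cumulants. In all of these results the error is proportional to the size
of the score at $\theta^*$, which is the source of $\kappa$. Efficient
estimators for continuous graphical models are known under bounded domains
\citep{SSW}, or under derivative bounds and irrepresentability
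\citep{LYZ}. In linear regression with normalized columns, the factor
$m\ln(eN/m)$ is due to \citet{RWY} and \citet{BLT}, among others. In that
setting \citet{ZWJ14,ZWJ17} found gaps between exhaustive search and
efficient or penalized methods. Proposition~\ref{prop:lasso} is in the same
spirit.

The closest guarantees without tail conditions come from estimators built
on tests \citep{Birge}, in particular $\rho$-estimators \citep{BB,BC}. For
a VC-subgraph model of dimension $V$, these have squared Hellinger risk of
order $(V/n)(1+\ln_+(n/V))$. With model selection, such bounds can be
converted into parameter bounds. The result carries the extra logarithm.
It also requires $n$ to be at least of order $m\ln(eN/m)$, because the
Hellinger distance never exceeds one. Theorems~\ref{thm:main}
and~\ref{thm:log} apply below that sample size.

Our upper bounds combine several known ideas. Comparing candidates by a
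majority vote over blocks is the median-of-means method of \citet{LM} and
\citet{LL}, and \citet{Dep} analyzed such votes through VC dimension.
Those works control each block by a moment bound. We use a likelihood
ratio identity instead, and only $O(m)$ blocks. The enlarged ghost sample
in Lemma~\ref{lem:half} goes back to \citet{Dev}. Minimizing the
$\ell_1$-norm over a confidence set follows \citet{CT}, and the
discretization of likelihood ratios in Lemma~\ref{lem:net} follows
\citet{BaC}.

\subsection{Notation and Outline}

\noindent\textbf{Notation.}
\begin{itemize}
\item $\|\theta\|$, $\|\theta\|_1$, $\|\theta\|_0$: the Euclidean norm,
the $\ell_1$-norm and the number of nonzero entries. A vector is
$k$-sparse if $\|\theta\|_0\le k$.
\item $\theta_S$: the restriction of $\theta$ to $S$; $\bar S$: the
complement of $S$; $\mathbf e_j$: a coordinate vector.
\item $\Gamma=m\ln(eN/m)$, for an integer $1\le m\le N$. Note that
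$\Gamma\ge m$.
\item $c,C$: positive absolute constants, which may change between
occurrences.
\end{itemize}

\noindent\textbf{Outline.} We set up the model in \S\ref{sec:model} and
define the estimators in \S\ref{sec:est}. Upper and lower bounds are proved
in \S\ref{sec:analysis}, and \S\ref{sec:concl} lists open questions. The
lemmas are proved in the appendix.

\section{Pairwise Models with General Sufficient Statistics}\label{sec:model}

Let $p\ge2$, let $\nu$ be a $\sigma$-finite measure on a space
$\mathcal X$, and let $f$ and $\phi$ be known measurable real functions.
Write $T(x)=(\phi(x_s,x_t))_{s<t}\in\R^N$. The log-partition function is
\[
A(\theta)=\ln\int\exp\Big\{\sum_sf(x_s)+\ip{\theta}{T(x)}\Big\}\,\nu^{\otimes p}(dx).
\]
When $A(\theta)<\infty$, we write $\PP_\theta$ for the
law~\eqref{eq:model0}. The function $A$ is convex, and it is lower
semicontinuous by Fatou's lemma. In the interior of its domain, $\nabla A$
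and $\nabla^2A$ are the mean and the covariance of $T$.

We observe independent samples $X^{(1)},\dots,X^{(n)}$ from
$\PP_{\theta^*}$. Up to terms free of the parameter, the joint negative
log-likelihood and the conditional one at node $s$ are
\begin{align*}
L(\theta)&=A(\theta)-\frac1n\sum_{i=1}^n\ip{\theta}{T(X^{(i)})},\\
\tilde L(\theta_s)&=\frac1n\sum_{i=1}^n\Big\{\ln\int e^{f(x)+\sum_{t\ne s}\theta_{st}\phi(x,X_t^{(i)})}\nu(dx)
-\sum_{t\ne s}\theta_{st}\phi(X_s^{(i)},X_t^{(i)})\Big\}.
\end{align*}
Here $\theta_s=(\theta_{st})_{t\ne s}$, and we take $\phi$ symmetric to
simplify the notation. Both losses are convex and lower semicontinuous.

\section{Parameter Estimation}\label{sec:est}

All of our estimators follow one rule. Let $\ell_1,\dots,\ell_K$ be lower
semicontinuous convex losses with a common domain. Fix a sparsity level
$m$, a margin $\tau>0$ and a range $R\in(0,\infty]$. A \emph{candidate} is
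an $m$-sparse vector in the domain. We say that $\theta'$ \emph{refutes}
$\theta$ if
\begin{equation}\label{eq:refute}
\|\theta'\|_0\le2m,\qquad\|\theta'-\theta\|<R,\qquad
\#\{j:\ell_j(\theta')+\tau<\ell_j(\theta)\}>K/2.
\end{equation}
The estimator is
\begin{equation}\label{eq:est}
\hat\theta\in\arg\min\{\|\theta\|_1:\theta\text{ is an unrefuted candidate}\},
\end{equation}
with $\hat\theta=0$ if there is none. Our bounds hold for all minimizers
simultaneously.

\begin{proposition}
The unrefuted candidates form a closed set. Hence the minimum
in~\eqref{eq:est} is attained if this set is nonempty.
\end{proposition}
\begin{proof}
Let unrefuted candidates $\theta_i$ converge to $\theta$. Then $\theta$ is
$m$-sparse. The vectors refuted by a fixed $\theta'$ form an open set, so
$\theta$ is unrefuted. If $\theta$ were outside the domain, $\theta_i$
would refute it for large $i$.
\end{proof}

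\subsection{Joint Parameter Estimation}

Let $n\ge16m$ and $\delta\in(0,1)$. Form $K=16m$ disjoint blocks of
$n_0=\lfloor n/K\rfloor$ samples each, and let $Y_j$ be the sum of
$T(X^{(i)})$ over block $j$. The \emph{blocked estimator}
is~\eqref{eq:est} with
\begin{equation}\label{eq:blocked}
\ell_j(\theta)=n_0A(\theta)-\ip{\theta}{Y_j},\qquad
\tau=10\ln\frac{eN}{m}+\frac{\ln(1/\delta)}{4m},\qquad R=\infty.
\end{equation}
Its only tuning inputs are $m$ and $\delta$. For smaller samples we use the
\emph{single-block estimator}, which has $K=1$ and $\ell_1=nL$.

\subsection{Node-wise Parameter Estimation}

The \emph{node-conditional estimator} at node $s$ is~\eqref{eq:est} on
$\R^{p-1}$, with $K=1$ and $\ell_1=n\tilde L$. Here $m\le p-1$ bounds the
degree of $s$. The values of $\tau$ and $R$ for the two estimators with
$K=1$ are given in~\eqref{eq:tune}.

\section{Statistical Analysis}\label{sec:analysis}

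The following three conditions are those of \citet{YLZ}, with the same
numbering. In the last two, the loss is understood to be finite on the ball.

\begin{assumption}\label{as:tail}
There are $\sigma,\zeta>0$ such that
$\E\exp\{\eta(T_{st}-\E T_{st})\}\le e^{\sigma^2\eta^2/2}$ under
$\PP_{\theta^*}$, for all $s<t$ and $|\eta|\le\zeta$.
\end{assumption}

\begin{assumption}\label{as:curv}
Let $S=\supp(\theta^*)$. There are $\beta,r>0$ such that
$v^\top\nabla^2L(\theta)v\ge\beta\|v\|^2$ whenever
$\|\theta-\theta^*\|<r$ and $\|v_{\bar S}\|_1\le3\|v_S\|_1$.
\end{assumption}

\begin{assumption}\label{as:node}
Assumption~\ref{as:curv} holds with $\tilde L$ and $\theta_s^*$ in place of
$L$ and $\theta^*$.
\end{assumption}

Since $\nabla^2L=\nabla^2A$, Assumption~\ref{as:curv} does not involve the
data. It implies Assumption~\ref{as:tail} for some $\sigma$ and $\zeta$,
but gives no upper bound on $\sigma$. Dropping Assumption~\ref{as:tail}
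therefore means proving a result in which these constants do not appear.
For an edge $(s,t)$, the first two assumptions give
$\beta\le\var T_{st}\le\sigma^2$, so $\kappa\ge1$.

\subsection{Analysis of the Blocked Joint Estimator}

The outcome of a likelihood comparison on block $j$ is determined by
whether $Y_j$ lies in a halfspace. Our first lemma says that no unlikely
halfspace collects half of the blocks. It holds for any law of $Y_1$.

\begin{lemma}\label{lem:half}
Let $Y_1,\dots,Y_K$ be i.i.d.\ in $\R^N$, with $K=16m$, and let $\tau$ be as
in~\eqref{eq:blocked}. With probability at least $1-\delta$, every
halfspace $H=\{y:\ip vy\ge a\}$ with $\|v\|_0\le3m$ and
$\PP(Y_1\in H)\le e^{-\tau}$ contains $Y_j$ for fewer than $K/2$ indices $j$.
\end{lemma}

The proof is in Appendix~\ref{app:half}. Curvature enters through the
midpoint gap
\[
\mathcal J(\theta)=\frac{L(\theta)+L(\theta^*)}2-L\Big(\frac{\theta+\theta^*}2\Big).
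\]

\begin{lemma}\label{lem:gap}
Let Assumption~\ref{as:curv} hold and let $0<\rho<r$. Suppose that
$L(\theta)<\infty$, $\|\theta\|_1\le\|\theta^*\|_1$ and
$\|\theta-\theta^*\|\ge\rho$. Put
$v=\rho(\theta-\theta^*)/\|\theta-\theta^*\|$. Then
\[
\mathcal J(\theta)\ge\mathcal J(\theta^*+v)\ge\beta\rho^2/8.
\]
The same holds for $\tilde L$ and $\theta^*_s$ under
Assumption~\ref{as:node}.
\end{lemma}

The proof is in Appendix~\ref{app:gap}. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:curv} hold and let $\|\theta^*\|_0\le m$. If
\[
n\ge16m\qquad\text{and}\qquad n\ge62^2\,\frac{m\ln(eN/m)+\ln(1/\delta)}{\beta r^2},
\]
then with probability at least $1-\delta$ the blocked estimator satisfies
\[
\|\hat\theta-\theta^*\|\le62\sqrt{\frac{m\ln(eN/m)+\ln(1/\delta)}{\beta n}}.
\]
\end{theorem}

\begin{proof}
Put $\rho^2=12\tau/(\beta n_0)$. Since $n_0\ge n/(32m)$,
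\[
\rho^2\le\frac{3840\,\Gamma+96\ln(1/\delta)}{\beta n}<r^2.
\]
It suffices to show that $\|\hat\theta-\theta^*\|<\rho$ on the event of
Lemma~\ref{lem:half}.

For $\theta$ with $A(\theta)<\infty$, define the affine function
\[
G_\theta(y)=n_0\{A(\theta)-A(\theta^*)\}-\ip{\theta-\theta^*}{y},
\]
so that $G_\theta(Y_j)=\ell_j(\theta)-\ell_j(\theta^*)$. The definition of
$A$ gives
\[
\E e^{-G_\theta(Y_1)}=1,\qquad\E e^{-G_\theta(Y_1)/2}=e^{-n_0\mathcal J(\theta)}.
\]
By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP(G_\theta(Y_1)\le-\tau)\le e^{-\tau},\qquad
\PP(G_\theta(Y_1)\le\tau)\le e^{\tau/2-n_0\mathcal J(\theta)}.
\end{equation}

Suppose that some $\theta'$ refutes $\theta^*$. The halfspace
$\{G_{\theta'}\le-\tau\}$ then contains more than $K/2$ block sums. Its
normal is $3m$-sparse and its probability is at most $e^{-\tau}$, which
contradicts Lemma~\ref{lem:half}. So $\theta^*$ is unrefuted, and
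$\|\hat\theta\|_1\le\|\theta^*\|_1$.

Now let $\theta$ be any candidate with $\|\theta\|_1\le\|\theta^*\|_1$ and
$\|\theta-\theta^*\|\ge\rho$. Lemma~\ref{lem:gap} gives
$n_0\mathcal J(\theta)\ge3\tau/2$. By~\eqref{eq:markov}, the halfspace
$\{G_\theta\le\tau\}$ has probability at most $e^{-\tau}$. Hence
$\ell_j(\theta)>\ell_j(\theta^*)+\tau$ on more than $K/2$ blocks, and
$\theta^*$ refutes $\theta$. As $\hat\theta$ is unrefuted,
$\|\hat\theta-\theta^*\|<\rho$.
\end{proof}

\begin{remark}
At the confidence level $\delta=1/p$, Theorem~\ref{thm:main} removes
$\kappa$ from~\eqref{eq:old} and replaces $\ln p$ by $\ln(eN/m)$. The second
change matters only for nearly dense graphs. The cost of searching over
supports is paid in the margin $\tau$, and not in the number of blocks.
This is why $16m$ samples suffice when $\beta r^2$ is large.
\end{remark}

\subsection{Analysis of the Single-Block and Node-Conditional Estimators}

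We treat these two estimators together. In the node-wise case, $\theta^*$
stands for $\theta_s^*$ throughout this subsection. Enlarging $\sigma$ if
necessary, we assume $\kappa=\sigma^2/\beta\ge1$. Set
\begin{equation}\label{eq:tune}
\tau=120\,m\ln(\kappa p),\qquad\rho=\sqrt{\frac{12\tau}{\beta n}},\qquad R=2\rho,
\end{equation}
and write $G(v)=\ell_1(\theta^*+v)-\ell_1(\theta^*)$. The tail condition is
now used only to choose the mesh of a net, so $\kappa$ enters through its
logarithm.

\begin{lemma}\label{lem:net}
Let Assumption~\ref{as:tail} hold and let $n\ge(\sigma\zeta)^{-2}$. With
probability at least $1-p^{-2}$, we have $G(v)>-\tau$ for all $3m$-sparse
$v$ with $\|v\|\le R$.
\end{lemma}

The proof is in Appendix~\ref{app:net}.

\begin{theorem}\label{thm:log}
Let Assumption~\ref{as:tail} hold, let $\|\theta^*\|_0\le m$, and let
\[
n\ge\max\Big\{\frac1{\sigma^2\zeta^2},\ 38^2\,\frac{m\ln(\kappa p)}{\beta r^2}\Big\}.
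\]
Under Assumption~\ref{as:curv}, with probability at least $1-p^{-2}$ the
single-block estimator satisfies
\[
\|\hat\theta-\theta^*\|\le38\sqrt{\frac{m\ln(\kappa p)}{\beta n}}.
\]
Outside an event of probability at most $p^{-2}$, the node-conditional
estimator satisfies the same bound whenever the sample satisfies
Assumption~\ref{as:node}.
\end{theorem}

\begin{proof}
Since $1440<38^2$, we have $\rho<r$, and it suffices to show
$\|\hat\theta-\theta^*\|<\rho$ on the event of Lemma~\ref{lem:net}. On this
event $\theta^*$ is unrefuted, so $\|\hat\theta\|_1\le\|\theta^*\|_1$.
Suppose that $\|\hat\theta-\theta^*\|\ge\rho$, and let $v$ be as in
Lemma~\ref{lem:gap} with $\theta=\hat\theta$. That lemma gives
\[
G(v)\ge2G(v/2)+n\beta\rho^2/4>-2\tau+3\tau=\tau.
\]
The increments of a convex function along a line are nondecreasing, so
\[
\ell_1(\hat\theta)-\ell_1(\hat\theta-v)\ge G(v)>\tau.
\]
The point $\hat\theta-v$ lies between $\theta^*$ and $\hat\theta$. It is
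therefore $2m$-sparse, and its distance from $\hat\theta$ is $\rho<R$. Thus
it refutes $\hat\theta$, a contradiction.
\end{proof}

\begin{remark}
We have $\ln(\kappa p)\le2\kappa\ln p$. Up to absolute constants,
Theorem~\ref{thm:log} therefore applies whenever the corresponding theorem
of \citet{YLZ} does, and its bound is never larger.
\end{remark}

\subsection{Lower Bounds}

Our first two lower bounds use Ising models. The following lemma is proved
in Appendix~\ref{app:ising}.

\begin{lemma}\label{lem:ising}
Let $\mathcal X=\{-1,1\}$, $f=0$ and $\phi(x,y)=xy$. Let $J\ge0$ and
$\pi=1/(1+e^{2J})$. There are absolute constants $r_0,c_0,C_0>0$ such that
$\|\theta-J\mathbf e_{12}\|\le r_0$ implies
\[
c_0\pi I\preceq\nabla^2A(\theta)\preceq C_0I,\qquad\PP_\theta(X_1X_2=-1)\le C_0\pi.
\]
\end{lemma}

\begin{theorem}\label{thm:minimax}
Let $p\ge5$, $1\le m\le N$, $n\ge1$, $\beta,r>0$ and $0<\delta\le1/8$. There
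are a model~\eqref{eq:model0} and a set of $m$-sparse parameters, each
satisfying Assumptions~\ref{as:tail} and~\ref{as:curv} with $\kappa\le C$,
such that every estimator has, for some $\theta^*$ in the set,
\[
\PP\Big(\|\hat\theta-\theta^*\|^2\ge c\,\frac{m\ln(eN/m)+\ln(1/\delta)}{\beta n}\Big)\ge\delta.
\]
\end{theorem}

\begin{proof}
Take $\mathcal X=\{-1,1\}^k$, $f=0$ and $\phi(x,y)=\alpha\ip xy$, where
$c_0k\alpha^2/2=\beta$. The model consists of $k$ independent Ising models
with parameter $\alpha\theta$. Lemma~\ref{lem:ising} with $J=0$ gives
$\beta I\preceq\nabla^2A\preceq C\beta I$ on the ball
$\|\theta\|\le r_0/\alpha$. Choose $k$ so large that this ball contains the
$r$-neighborhoods of all parameters used below. Then
Assumption~\ref{as:curv} holds, and Hoeffding's lemma gives
Assumption~\ref{as:tail} with $\sigma^2=k\alpha^2$. The Kullback--Leibler
divergence between the laws of the sample under $\theta$ and $\theta'$ is
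at most $Cn\beta\|\theta-\theta'\|^2$.

The rest is standard \citep[Chapter~2]{Tsy}. Every test between two laws
with divergence $d$ errs with probability at least $e^{-d}/4$ under one of
them. Apply this to $0$ and $a\mathbf e_{12}$, with
$Cn\beta a^2=\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. This gives the term
$\ln(1/\delta)$. It also gives the term $\Gamma$ when $\Gamma$ is below an
absolute constant.

For larger $\Gamma$, put $m'=\min\{m,\lfloor N/8\rfloor\}$. The sparse
Varshamov--Gilbert lemma \citep[Chapter~4]{RH} provides binary vectors of
weight $m'$ with pairwise Hamming distances at least $m'/2$. The logarithm
of their number is at least $\frac{m'}8\ln(1+\frac N{2m'})\ge c\Gamma$.
Multiply them by $c\sqrt{\Gamma/(m'\beta n)}$, with $c$ small. By Fano's
inequality, the squared error is at least $c\Gamma/(\beta n)$ with
probability at least $1/2$ under one of them. The union of the two sets of
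parameters proves the theorem.
\end{proof}

The next result shows that the change of estimator was necessary.

\begin{proposition}\label{prop:lasso}
For all large $n$ there is an Ising model with $p=n$ nodes and one edge with
the following properties. The blocked estimator with $m=1$ and
$\delta=1/n$ has error $O(n^{-1/4}\sqrt{\ln n})$ with probability at least
$1-1/n$. With probability at least $3/4$, for every $\lambda\ge0$, every
minimizer of $L(\theta)+\lambda\|\theta\|_1$ has error at least $c$.
\end{proposition}

\begin{proof}
Take $\theta^*=J\mathbf e_{12}$, with $J$ such that
$\pi=1/(8\max\{C_0,8\}\sqrt n)$. By Lemma~\ref{lem:ising},
Assumption~\ref{as:curv} holds with $\beta=c_0\pi$ and $r=r_0$.
Theorem~\ref{thm:main} gives the first claim.

Let $\bar T$ be the sample mean of $T$, and let $\hat\pi$ be the fraction
of samples with $X_1X_2=-1$. Then $\hat\pi\le8\pi$ with probability at
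least $7/8$. The variables $\bar T_{3t}$, $4\le t\le n$, are independent
means of $n$ uniform signs, and $\PP(|N(0,1)|\ge1/2)>0.6$. So, with
probability tending to one, at least $n/2$ of them satisfy
$|\bar T_{3t}|\ge1/(2\sqrt n)$.

Suppose that both events occur and that a minimizer $\theta$ lies within
$r_0$ of $\theta^*$. For large $n$ we have $J>r_0$, so $\theta_{12}\ne0$. The
optimality conditions give
$\|\nabla A(\theta)-\bar T\|_\infty\le\lambda$, with equality in coordinate
$(1,2)$. Thus
\[
\lambda=2\,|\PP_\theta(X_1X_2=-1)-\hat\pi|\le2\max\{C_0,8\}\pi=\frac1{4\sqrt n}.
\]
Since $\partial_{3t}A(\theta^*)=0$, at least $n/2$ coordinates of
$\nabla A(\theta)-\nabla A(\theta^*)$ have size at least $1/(4\sqrt n)$.
Therefore $C_0^2\|\theta-\theta^*\|^2\ge1/32$.
\end{proof}

We finally show that the condition $n\ge16m$ has the right order. We start
from nearly noiseless polynomial regression with fewer samples than
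coefficients. To it we add a component that is rarely observed, but that
makes the log-partition function strongly convex everywhere. The
construction is in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_1$ with the following property. Let $n\ge1$
and $h\ge\sqrt{2\ln(4n)}$. There are a finite measure $\mu_0$ on $\R^{6n}$,
with $A_0(\theta)=\ln\int e^{\ip\theta z}\mu_0(dz)$ finite everywhere, and a
prior on $\{\|\theta\|\le h\}$, such that:
\begin{enumerate}
\item[(a)] $\nabla^2A_0(\theta)\succeq I/2$ for all $\theta$;
\item[(b)] the diagonal entries of $\nabla^2A_0(\theta)$ are at most
$e^{C_1nh^2}$ when $\|\theta\|\le2h$;
\item[(c)] every estimator of $\theta$ based on $n$ independent draws from
$e^{\ip\theta z-A_0(\theta)}\mu_0(dz)$ has Bayes mean squared error at least
$h^2/16$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:threshold}
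Let $n\ge1$, let $p\ge6n+1$ be odd, and put $m=2p$. Let $r>0$ and
$\ln\kappa\ge Cn\ln(4n)$. There are a model~\eqref{eq:model0} with symmetric
$\phi$ and a set of $m$-sparse parameters, each satisfying
Assumptions~\ref{as:tail} and~\ref{as:curv} with $\beta=1/4$, radius $r$,
$\sigma^2=\kappa\beta$ and $\zeta=1$, such that every estimator has, for
some $\theta^*$ in the set,
\[
\PP\Big(\|\hat\theta-\theta^*\|^2\ge c\,\frac{m\ln\kappa}{\beta n^2}\Big)\ge\frac1{200}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a product family.} Put $k=\lfloor(p-1)/(6n)\rfloor$ and
$h^2=\ln(\kappa/8)/(C_1n)$. For $C$ large, Lemma~\ref{lem:hard} applies and
$kh^2\ge cm\ln\kappa/n^2$. Let $\nu_1$ be the measure on $\R^p$ under which
coordinates $2,\dots,6nk+1$ follow $\mu_0^{\otimes k}$ and the others are
independent standard normal. Let $\nu_2,\dots,\nu_p$ be standard normal on
$\R^p$.

Consider the exponential family on $(y^1,\dots,y^p)$ with base measure
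$\bigotimes_s\nu_s$, statistic $(y^s_t)_{s<t}$ and parameter
$\vartheta\in\R^N$. Its log-partition function $A_1$ is the sum of $k$
copies of $A_0$ and half the squared norm of the remaining coordinates.
Draw the $k$ groups of coordinates of $\vartheta$ independently from the
prior of Lemma~\ref{lem:hard}, and set the other coordinates to zero. Then
$\nabla^2A_1\succeq I/2$ everywhere. The diagonal of $\nabla^2A_1$ is at
most $\kappa/8$ within distance one of the support of the prior.

By independence, the Bayes mean squared error is at least $kh^2/16$.
Projecting an estimator on the ball of radius $\sqrt k\,h$ does not
increase its error, and makes its squared error at most $4kh^2$. Hence every
estimator has squared error at least $kh^2/32$ with Bayes probability at
least $1/128$.

\emph{Step 2: labeling the nodes.} To realize this family with a single $f$
and a single $\phi$, we let each variable carry a label, and we force node
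$s$ to take label $s$. Let $\omega$ be the symmetric $p\times p$ matrix that
equals $-1$ on the first, second and fourth edges of the cycle
$1,2,\dots,p,1$, equals $1$ on its other edges, and vanishes elsewhere. For
a labeling $a\in\{1,\dots,p\}^p$, put $\omega^a_{st}=\omega_{a_sa_t}$. We
regard $\omega$ and $\omega^a$ as vectors in $\R^N$. We claim that
\begin{equation}\label{eq:rigid}
\ip{\omega}{\omega-\omega^a}\ge1\quad\text{unless $a$ is the identity.}
\end{equation}
The left side is a nonnegative integer. It vanishes only if $a$ maps each
edge of the cycle to an edge of the same sign. Since $p$ is odd, such a map
must go around the cycle, so it is a rotation or a reflection. The gaps
$1,2,p-3$ between the negative edges are distinct, so it is the identity.

\emph{Step 3: the graphical model.} Put $R_1=\sqrt k\,h+r+1$ and
$\theta^\circ=(2\sqrt NR_1+1)\omega$. Let
$\mathcal X=\{1,\dots,p\}\times\R^p$, with $\nu$ equal to $\nu_i$ on
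$\{i\}\times\R^p$. For $\Lambda>0$ define
\[
f(i,y)=-\sum_{t>i}\theta^\circ_{it}y_t,\qquad
\phi\big((i,y),(j,y')\big)=\Lambda\omega_{ij}+y_j\mathbf 1_{\{i<j\}}+y'_i\mathbf 1_{\{j<i\}}.
\]
Let $\theta=\theta^\circ+\vartheta$. Separating the identity labeling from
the others gives
\[
A(\theta)=\Lambda\ip\theta\omega+A_1(\vartheta)
+\ln\Big(1+\sum_{a\ne\mathrm{id}}e^{-\Lambda\ip{\theta}{\omega-\omega^a}}F_a(\vartheta)\Big).
\]
Each $F_a$ is a ratio of everywhere finite Laplace transforms, so it is
smooth, and it does not depend on $\Lambda$. By~\eqref{eq:rigid} and
$\|\omega-\omega^a\|\le2\sqrt N$, we have
$\ip\theta{\omega-\omega^a}\ge1$ for $\|\vartheta\|\le R_1$.

As $\Lambda\to\infty$, the last term and its first two derivatives
therefore tend to zero, uniformly on $\|\vartheta\|\le R_1$. So does the
probability that the labeling is not the identity. Given the identity
labeling, the data follow the family of Step~1.

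Fix $\Lambda$ large, and let $\theta^*=\theta^\circ+\vartheta$ with
$\vartheta$ in the support of the prior. Then $\|\theta^*\|_0\le2p$, and
$\nabla^2A\succeq I/4$ within distance $r$ of $\theta^*$. The diagonal of
$\nabla^2A$ is at most $\kappa/4$ within distance one of $\theta^*$, which
gives Assumption~\ref{as:tail} by Taylor's theorem. Finally, the law of the
sample is within $1/128-1/200$ of that of Step~1 in total variation. This
proves the theorem.
\end{proof}

\begin{remark}
Take $p=6n+1$, so that $n\ge m/14$. Fix any $r$ and let $\kappa\to\infty$.
The lower bound diverges while $m$, $p$, $n$, $\beta$ and $r$ stay fixed.
Thus Theorem~\ref{thm:main} fails for every estimator if $16m$ is replaced
by $m/14$. For bounded $n$ and large $\kappa\ge p$, the lower bound also
matches the joint bound of Theorem~\ref{thm:log} up to a constant.
\end{remark}

\section{Conclusion}\label{sec:concl}

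Restricted curvature alone yields the minimax rate in a pairwise
exponential family once the number of samples exceeds a constant multiple
of the number of edges. With fewer samples a tail condition is needed, but
its constant enters only logarithmically.

Two questions remain. Below the threshold, the terms in $\ln\kappa$ in
Theorems~\ref{thm:log} and~\ref{thm:threshold} differ by a factor of $n$,
and we do not know which is sharp when $n$ grows. We also do not know for
which kernels the rate of Theorem~\ref{thm:main} can be attained in
polynomial time.

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:half}}\label{app:half}

\begin{proof}
Put $\epsilon=e^{-\tau}$ and $M=\lfloor K/\epsilon\rfloor\ge K/(2\epsilon)$.
Extend the sample to i.i.d.\ points $Y_1,\dots,Y_M$. Let $E$ be the event
that some halfspace with a $3m$-sparse normal contains at least $K/2$ of
the first $K$ points and at most $3K$ of all $M$ points.

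Suppose that the conclusion fails for $Y_1,\dots,Y_K$, with witness $H$.
The expected number of new points in $H$ is at most $K$. With conditional
probability at least $1/2$ there are at most $2K$ of them, and then $E$
occurs. So the failure probability is at most $2\PP(E)$.

To bound $\PP(E)$, fix the $M$ points and order them uniformly at random.
A fixed set of at most $3K$ points occupies at least $K/2$ of the first $K$
positions with probability at most
\[
\binom K{K/2}\Big(\frac{3K}M\Big)^{K/2}\le(24\epsilon)^{8m}.
\]
Every support of size at most $3m$ lies in a union of three sets of size
$m$, and there are at most $\binom Nm^3\le e^{3\Gamma}$ such unions. On each
union, halfspaces have VC dimension at most $3m+1\le4m$. By Sauer's lemma
they cut out at most $(eM/(4m))^{4m}\le(4e/\epsilon)^{4m}$ subsets of the
points. Since $24^2\cdot4e<e^9$ and $\Gamma\ge m\ge1$,
\[
2\PP(E)\le2e^{3\Gamma}(e^9\epsilon)^{4m}=2\delta\,e^{36m-37\Gamma}\le\delta.\qedhere
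\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Let $\Delta=\theta-\theta^*$. From
\[
\|\theta^*\|_1\ge\|\theta\|_1\ge\|\theta^*\|_1-\|\Delta_S\|_1+\|\Delta_{\bar S}\|_1
\]
we see that $\Delta$ lies in the cone of Assumption~\ref{as:curv}. The
function $g(t)=L(\theta^*+t\Delta/\|\Delta\|)$ is finite and convex on
$[0,\|\Delta\|]$, and $g''\ge\beta$ on $[0,\rho]$. Hence
$\{g(0)+g(t)\}/2-g(t/2)$ is at least $\beta\rho^2/8$ at $t=\rho$. This
expression is nondecreasing in $t$, because for $t<t'$ the slope of $g$ over
$[t,t']$ is at least its slope over $[t/2,t'/2]$. The argument for
$\tilde L$ is identical.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

\begin{proof}
The function $G$ is convex and $G(0)=0$. For fixed $v$, the variable
$e^{-G(v)}$ is a joint or conditional likelihood ratio, or is zero when a
normalizing integral diverges. Hence $\E e^{-G(v)}\le1$.

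We first bound $G$ from above near zero. Put
$\eta=1/(\sigma\sqrt n)\le\zeta$. In the joint case,
\[
\E G(\pm\eta\mathbf e_j)=n\,\mathrm{KL}(\PP_{\theta^*}\,\|\,\PP_{\theta^*\pm\eta\mathbf e_j})
=n\ln\E e^{\pm\eta(T_j-\E T_j)}\le\tfrac12.
\]
In the node-wise case the expectation is no larger, by the chain rule for
the Kullback--Leibler divergence. The negative part of $G$ is at most
$e^{-G}$, so the positive part satisfies
$\E G_+(\pm\eta\mathbf e_j)\le3/2$. There are at most $p^2$ points
$\pm\eta\mathbf e_j$. By Markov's inequality, with probability at least
$1-p^{-2}/2$ we have $G\le3p^4$ at all of them. Convexity then gives
\begin{equation}\label{eq:small}
G(\xi)\le1\qquad\text{whenever }\|\xi\|_1\le\eta':=\eta/(3p^4).
\end{equation}

Next, the $3m$-sparse vectors with $\|v\|\le R$ satisfy $\|v\|_1\le pR$, and
they lie in at most $p^{6m}$ coordinate subspaces of dimension at most
$3m$. Put $z=R/\eta=\sqrt{48\kappa\tau}\ge1$. By the volume bound, these
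vectors have an $\eta'$-net $\mathcal N$ in the $\ell_1$-norm with
\[
|\mathcal N|\le\{p^2(1+6p^5z)\}^{3m}\le(p^{10}z)^{3m}.
\]
By Markov's inequality and a union bound, with probability at least
$1-p^{-2}/2$ we have $G(u/2)\ge-\ln(2p^2|\mathcal N|)$ for all
$u\in\mathcal N$.

Suppose that both events occur. Given $v$, choose $u\in\mathcal N$ with
$\|u-v\|_1\le\eta'$. By convexity and~\eqref{eq:small},
\[
-G(v)\le-2G(u/2)+G(u-v)\le2\ln(2p^2|\mathcal N|)+1\le68m\ln p+3m\ln(48\kappa\tau).
\]
Since $m\le p^2$ and $\kappa p\ge2$, we have
$\ln(48\kappa\tau)\le\ln5760+3\ln(\kappa p)\le16\ln(\kappa p)$. Thus
$-G(v)\le116\,m\ln(\kappa p)<\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ising}}\label{app:ising}

\begin{proof}
Expectations without a subscript refer to $\theta^\circ=J\mathbf e_{12}$.
The variable $Z=X_1X_2$ equals $-1$ with probability $\pi$. It is
independent of the uniform signs $X_1,X_3,\dots,X_p$, and
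\[
\ip vT=v_{12}Z+\sum_{t\ge3}(v_{1t}+Zv_{2t})X_1X_t+\sum_{3\le s<t}v_{st}X_sX_t.
\]
The conditional variances of $\ip vT$ given $Z=1$ and given $Z=-1$ add up
to $2(\|v\|^2-v_{12}^2)$. Also $\var Z=4\pi(1-\pi)\ge2\pi$. Therefore
\begin{equation}\label{eq:var0}
2\pi\|v\|^2\le\var\ip vT\le2\|v\|^2,\qquad\E[\ip vT^2\mid Z]\le2\|v\|^2.
\end{equation}

A polynomial $F$ of degree at most two in uniform signs satisfies
$\|F\|_{L^q}\le(q-1)\|F\|_{L^2}$ for $q\ge2$ \citep[Theorem~9.21]{OD}. In
particular $\|F\|_{L^4}\le3\|F\|_{L^2}$, and H\"older's inequality gives
$\|F\|_{L^2}\le9\|F\|_{L^1}$. Summing the exponential series also gives
$\E e^{2|F|}\le2$ when $\|F\|_{L^2}$ is below an absolute constant.

Apply the last fact conditionally on $Z$ to
$\ip{\theta-\theta^\circ}T$. For $r_0$ small, the density
$W=d\PP_\theta/d\PP_{\theta^\circ}$ then satisfies $\E[W^2\mid Z]\le8$ and
$\E[W^{-1}\mid Z]\le4$. For $F=\ip vT-a$ with $a\in\R$, the Cauchy--Schwarz
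inequality yields
\[
\tfrac1{324}\,\E[F^2\mid Z]\le\E[F^2W\mid Z]\le26\,\E[F^2\mid Z].
\]
Average over $Z$, minimize over $a$ and use~\eqref{eq:var0} to obtain the
bounds on the Hessian. Finally,
$\PP_\theta(Z=-1)=\pi\,\E[W\mid Z=-1]\le3\pi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\begin{proof}
\emph{Construction.} We identify a polynomial with its coefficient vector,
and norms of polynomials refer to that vector. Write $\theta=(q,w)$, where
$q$ and $w$ have no constant term and have degrees at most $2n$ and $4n$.
Note that $h\ge1$. Put
\[
\lambda=\sqrt{2n}\,h,\qquad\epsilon=e^{-2h^2},\qquad
\gamma=\tfrac12(\epsilon/11)^{8n},\qquad M=5/\gamma.
\]
Let $x$ be uniform on $[0,1]$ and let $y$ be an independent standard normal
variable. For $j=1,2$, let $\mu_j$ be the law of
\[
z_j=\Big(\big(\sqrt{jM}\,yx^i\big)_{1\le i\le2n},\ \big(-jM\lambda x^i\big)_{1\le i\le4n}\Big).
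\]
Its Laplace transform is
\[
B_j(\theta)=\int_0^1e^{ju_\theta(x)}dx,\qquad u_\theta=M(q^2/2-\lambda w).
\]
After exponential tilting by $\theta$, the variable $x$ has density
$e^{ju_\theta}/B_j$, and $y$ given $x$ is $N(\sqrt{jM}\,q(x),1)$. Define
\[
\mu_0=\mu_1+e^{-h^2}N(0,I)*(\delta_0+\mu_2),
\]
where $\delta_0$ is the unit mass at the origin. Then
\begin{equation}\label{eq:A0}
e^{A_0(\theta)}=B_1(\theta)+e^{\|\theta\|^2/2-h^2}\{1+B_2(\theta)\}.
\end{equation}
The tilt of $\mu_0$ is a mixture, with weights proportional to the two terms
of~\eqref{eq:A0}. Its first component $Q_\theta$ is the tilt of $\mu_1$. Its
second component is a convolution with $N(\theta,I)$, so it has covariance
at least $I$.

\emph{A fact about polynomials.} Let $P\ne0$ have degree at most $d=4n$. We
claim that
\begin{equation}\label{eq:remez}
\mathrm{Leb}\{x\in[0,1]:|P(x)|\le(\epsilon/11)^d\|P\|\}\le\epsilon.
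\end{equation}
This is a weak form of Remez's inequality. A set of measure greater than
$\epsilon$ contains points $x_0<\dots<x_d$ with consecutive gaps at least
$\epsilon/d$. Lagrange interpolation at these points gives
\[
\|P\|\le\|P\|_1\le\max_i|P(x_i)|\sum_{i=0}^d\frac{2^d(d/\epsilon)^d}{i!\,(d-i)!}
\le\Big(\frac{4e}\epsilon\Big)^d\max_i|P(x_i)|.
\]
Since $4e<11$, the claim follows.

\emph{Proof of (a).} The covariance of a mixture dominates the weighted sum
of the covariances of its components. If the second component has weight at
least $1/2$, we are done. Otherwise it suffices to show that $Q_\theta$ has
covariance at least $I$. In this case
\[
\sqrt{B_2}\ge B_1\ge e^{\|\theta\|^2/2-h^2}(1+B_2)\ge2e^{\|\theta\|^2/2-h^2}\sqrt{B_2}.
\]
Hence $\|\theta\|^2\le2h^2$ and $\sqrt{B_2}/B_1\le e^{h^2}/2$. By the
Cauchy--Schwarz inequality, a set of values of $x$ of measure at most
$\epsilon$ has $Q_\theta$-probability at most
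$\sqrt{\epsilon B_2}/B_1\le1/2$. With~\eqref{eq:remez}, this gives
\[
\E_{Q_\theta}P(x)^2\ge\gamma\|P\|^2\qquad\text{whenever }\deg P\le4n.
\]

Let $v=(q',w')$ be a direction in the parameter space, and put
$P=qq'-\lambda w'$. Under $Q_\theta$,
\[
\ip v{z_1}=\sqrt M\,g\,q'(x)+MP(x),
\]
where $g$ is standard normal and independent of $x$. The polynomial $P$ has
no constant term, so subtracting its mean cannot decrease its coefficient
norm. Since $M\ge1$,
\[
\var_{Q_\theta}\ip v{z_1}\ge M\gamma(\|q'\|^2+\|P\|^2)=5(\|q'\|^2+\|P\|^2).
\]
Moreover $\|qq'\|\le\|q\|_1\|q'\|\le\sqrt2\,\lambda\|q'\|$ and
$\lambda\ge1$, so $\|w'\|\le\sqrt2\|q'\|+\|P\|$. It follows that
$\|v\|^2\le5(\|q'\|^2+\|P\|^2)$, which proves (a).

\emph{Proof of (b).} If $\|\theta\|\le2h$, then $|q(x)|\le2\lambda$ on
$[0,1]$. By the description of the tilted laws, every coordinate has second
moment at most $CM^2\lambda^2$ in both components. This is at most
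$e^{C_1nh^2}$ for an absolute constant $C_1$.

\emph{Proof of (c).} Draw $q$ uniformly from the sphere $\|q\|=h/2$, and put
$w=q^2/(2\lambda)$. Then $\|w\|\le h/8$, so $\|\theta\|\le h$. Also
$u_\theta=0$, so $B_1=B_2=1$. The second component has weight at most
$2e^{-h^2/2}\le1/(2n)$. The law of the sample therefore dominates
$\frac12Q_\theta^{\otimes n}$.

Under $Q_\theta^{\otimes n}$, the data are functions of the pairs
$(x_i,\sqrt Mq(x_i)+g_i)$, where the $x_i$ and $g_i$ are independent of $q$.
Let $\Pi$ be the orthogonal projection of $\R^{2n}$ on the polynomials that
vanish at $x_1,\dots,x_n$. Its rank is at least $n$. Given the $x_i$ and
$g_i$, the reflection $q\mapsto q-2\Pi q$ preserves both the prior and the
data. Hence any estimator $\hat q$ satisfies
\[
\E\|\hat q-q\|^2=\tfrac12\E\big[\|\hat q-q\|^2+\|\hat q-q+2\Pi q\|^2\big]
\ge\E\|\Pi q\|^2\ge h^2/8.
\]
Under the actual law, the Bayes error is at least half of this.
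\end{proof}

\end{document}
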